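# Convergence of Optimal Classifier Guidance via One Application of Itô's Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier guidance steers a pre-trained diffusion model toward samples of high reward. Oertell et al. (2025) proved that their algorithm SLCD, which trains the classifier on its own guided samples, converges in KL divergence to the optimum of the KL-regularized objective. Their proof rests on the time-reversal theorem for diffusions and on a formula for the evolution of KL divergence along two SDEs. The standard alternative replaces the second ingredient by Girsanov's theorem. We give a proof that uses none of these three results. Applying Itô's formula to one bounded function yields one inequality. With zero error, this inequality identifies the optimal classifier. With the learned guidance, it bounds the sampling error. We obtain the full theorem, in fact for the average over all iterates and with constant $1/4$ in place of $1/2$.

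## 1 Introduction

Many uses of diffusion models call for samples that score well under a reward $r$ and stay close to the model's distribution $q_0$. The natural target is then $p^\star\propto q_0e^{\eta r}$. Oertell et al. (2025) reach it with Supervised Learning based Controllable Diffusion (SLCD), which alternates between guided sampling and fitting a classifier. Their main theorem bounds the KL divergence from the sampler's output to $p^\star$ by an initialization error plus a multiple of the classifier's average regret.

The learning part of that proof is short. The work lies in three facts about diffusions:

1. Rolling out the prior computes the Bayes classifier.
2. Guidance by the Bayes classifier produces $p^\star$.
3. Diffusions with nearby drifts have nearby laws.

The first two come from time reversal (Anderson, 1982), which Oertell et al. derive through a PDE for the two-time density. The third is imported from H. Chen et al. (2023). Girsanov's theorem gives another route to the third fact, but one still has to construct an ideal guided process and compare the learned process with it.

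This raises a question: *does the analysis need the ideal process at all?* We show that it does not. We test the output against a bounded function $\phi$ and follow the logarithm of the posterior mean of $e^\phi$ along the **learned** sampler. By Itô's formula, this quantity grows in expectation at most at the rate of half the squared score error, weighted by $g^2$. The resulting inequality replaces the third fact and makes the second unnecessary. The first fact is its **zero-error case**. Beyond Itô's formula and the Fokker–Planck equation of the noising process, we use only the variational formula for KL divergence and Pinsker's inequality.

## 2 Related Work

Classifier guidance was developed by Dhariwal and Nichol (2021). SLCD combines it with data aggregation (Ross et al., 2011) and distributional value estimation (Zhou et al., 2025). Sahu et al. (2026) show that small classification loss does not control the guidance error without a regularity condition, which is the role of Assumption 4 below. We know of no later proof of the SLCD theorem. The simplest one that we can assemble from the literature uses time reversal, Girsanov's theorem and data processing, as in S. Chen et al. (2023) and Lu (2026). We compare against that proof as well as the original. The step from regret to guidance error is due to Oertell et al., and we keep it.

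Our tools also have a history. Taking a logarithm, applying Itô's formula and completing a square is the verification argument of stochastic control (Fleming, 1978). It is closely tied to the variational formulas of Boué and Dupuis (1998), Borell (2000) and Lehec (2013). Closest to our computation are Berner et al. (2024), who apply it to the log-density of a diffusion model, and Karatzas and Tschiderer (2020), who apply it to a log-likelihood ratio. Fontbona and Jourdain (2016) study such ratios as backward martingales. Föllmer (1985) obtains time reversal from entropy on path space, and Léonard (2011) develops Girsanov theory from a variational formula for entropy. Mimikos-Stamatopoulos et al. (2024) and Giapitzakis et al. (2026) analyze samplers one test function at a time, the latter through posterior means. Our test function is an exponential version of theirs. As a statement, our Lemma 2 also follows from time reversal and Girsanov's theorem. What we add is its direct proof and the observation that it supplies every fact about diffusions that the theorem needs.

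## 3 Preliminaries

We use two textbook facts about probability measures $P,Q$ on a Euclidean space. The first is Pinsker's inequality, $\mathrm{TV}(P,Q)^2\le\frac12\mathrm{KL}(P\|Q)$, where $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The second is the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3):

$$
\mathrm{KL}(P\|Q)=\sup_{\phi\ \text{bounded, continuous}}\Big\{\mathbb E_P\,\phi-\ln\mathbb E_Q\,e^{\phi}\Big\}. \tag{1}
$$

### 3.1 Diffusion models

Data in $\mathbb R^d$ are noised by the forward SDE

$$
d\bar x_\tau=h(\bar x_\tau,\tau)\,d\tau+g(\tau)\,d\bar w_\tau,\qquad \tau\in[0,T].
$$

When $\bar x_0\sim\rho_0$, we write $\mathbb E_\rho$ for expectation and $\rho_\tau$ for the density of $\bar x_\tau$. The prior is the case $\rho_0=q_0$. Divided by $\rho$, the Fokker–Planck equation $\partial_\tau\rho=-\nabla\cdot(h\rho)+\frac12g^2\Delta\rho$ reads

$$
\partial_\tau\ln\rho=-\nabla\cdot h-\langle h,\nabla\ln\rho\rangle+\tfrac12g^2\big(\Delta\ln\rho+\|\nabla\ln\rho\|^2\big). \tag{2}
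$$

**Conventions.** Oertell et al. take the SDEs to be well posed and use the Kolmogorov equations of the forward process in the classical sense (their Appendix D). We work in this setting and spell out what it means. The forward and guided SDEs define Markov processes with continuous paths up to the endpoints of $[0,T]$. A forward process started at time $\sigma$ has positive densities for $\tau>\sigma$ that are $C^2$ in space, $C^1$ in time, and solve (2). They are jointly continuous down to $\tau=\sigma$ if the starting density is continuous. For the Ornstein–Uhlenbeck process, for example, these properties hold for every starting law because the densities are Gaussian convolutions. We need no densities for the guided processes.

**Reweighting.** Let $F$ be measurable and lie between two positive constants. Restart the forward SDE at time $\sigma$ from the finite measure $F\rho_\sigma$. Its density at time $\tau>\sigma$ is

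$$
\mu_\tau(x)=\rho_\tau(x)\,\mathbb E_\rho\big[F(\bar x_\sigma)\mid\bar x_\tau=x\big], \tag{3}
$$

since both sides integrate a test function $\psi$ to $\mathbb E_\rho[F(\bar x_\sigma)\psi(\bar x_\tau)]$. In particular, $\mu$ also solves (2). We always use the continuous version $\mu_\tau/\rho_\tau$ of this conditional expectation.

**Bayes denoising.** Let $s\in[0,T)$ and let $\nu$ be a probability density. Draw $x\sim\nu$, then draw $\bar x_0$ from its conditional law given $\bar x_{T-s}=x$. We call the law of the result $B^\rho_s(\cdot\mid\nu)$. For bounded measurable $F$,

$$
\int F\,dB^\rho_s(\cdot\mid\nu)
=\int\mathbb E_\rho\big[F(\bar x_0)\mid \bar x_{T-s}=x\big]\,\nu(x)\,dx
=\mathbb E_\rho\Big[F(\bar x_0)\,\frac{\nu}{\rho_{T-s}}(\bar x_{T-s})\Big]. \tag{4}
$$

This definition involves no reverse SDE, and it gives $B^\rho_0(\cdot\mid\rho_T)=\rho_0$.

### 3.2 Controllable generation

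Given a guidance field $f$, the sampler runs

$$
dx_t=\Big[-h(x_t,T-t)+g^2(T-t)\big(\nabla\ln q_{T-t}(x_t)+f(x_t,t)\big)\Big]dt+g(T-t)\,dw_t. \tag{5}
$$

Let $P^f_{s\to t}(\cdot\mid\nu)$ be the law of $x_t$ when $x_s\sim\nu$. We write $x$ in place of $\nu$ for a point mass, and $P^{\rm prior}$ when $f=0$.

### 3.3 Reward guided generation

Fix a measurable reward $r:\mathbb R^d\to[-R_{\max},0]$ and $\eta>0$. The objective $\mathbb E_p\,r-\eta^{-1}\mathrm{KL}(p\|q_0)$ is maximized by

$$
p^\star=q_0\,e^{\eta r}/Z,\qquad Z=\mathbb E_{q_0}e^{\eta r}.
$$

Give the clean sample the label $y=1$ with probability $e^{\eta r(\bar x_0)}$. Conditioned on $y=1$, the forward process starts from $p^\star$. We denote its marginals by $\pi_\tau:=q_\tau(\cdot\mid y=1)$, so that $\pi_0=p^\star$.

## 4 Algorithm

We recall SLCD from Oertell et al. (2025). Let $\mathcal R$ be a class of conditional reward distributions $R(\cdot\mid x,t)$ on $[-R_{\max},0]$, given by densities with respect to a common measure. Each $R$ defines a classifier and a guidance field:

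$$
v_R(x,t)=\mathbb E_{r\sim R(\cdot\mid x,t)}\,e^{\eta r},\qquad f_R(x,t)=\nabla_x\ln v_R(x,t).
$$

> **Algorithm 1 (SLCD).** Choose $\hat R^1\in\mathcal R$. For $n=1,\dots,N$:
>
> 1. Put $f^n=f_{\hat R^n}$.
> 2. Collect a set $D^n$ of $M$ triples $(t,x_t,r)$. For each, draw $t$ uniformly from $[0,T]$, roll in to $x_t\sim P^{f^n}_{0\to t}(\cdot\mid\mathcal N(0,I))$, roll out to $x_T\sim P^{\rm prior}_{t\to T}(\cdot\mid x_t)$, and record $r=r(x_T)$.
> 3. Fit $\hat R^{n+1}\in\mathcal R$ to $D^1,\dots,D^n$ by maximum likelihood.
>
> Output a selected iterate $f^{\hat n}$.

Let $R^{\rm prior}(\cdot\mid x,t)$ be the law of $r(x_T)$ under $P^{\rm prior}_{t\to T}(\cdot\mid x)$, and let $v^\star,f^\star$ be its classifier and guidance field. The algorithm aims at $R^{\rm prior}$ because $v^\star$ is the Bayes classifier. That is, for $t<T$,

$$
v^\star(\cdot,t)=Z\,\frac{\pi_{T-t}}{q_{T-t}},\qquad\text{and hence}\qquad \nabla\ln q_{T-t}+f^\star(\cdot,t)=\nabla\ln\pi_{T-t}. \tag{6}
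$$

We prove (6) in Appendix A.

## 5 Analysis

Two errors separate the output of the sampler from $p^\star$:

- **Initialization error:** the sampler starts from $\mathcal N(0,I)$ rather than $\pi_T$.
- **Guidance error:** the sampler follows $f^n$ rather than $f^\star$.

They are controlled by the four assumptions of Oertell et al. The first two concern the learner.

**Assumption 1 (realizability).** $R^{\rm prior}\in\mathcal R$.

**Assumption 2 (no-regret learning).** There are numbers $\gamma_N\to0$ such that, for every $R\in\mathcal R$,

$$
\frac1{NM}\sum_{n=1}^N\ \sum_{(t,x_t,r)\in D^n}\ln\frac{R(r\mid x_t,t)}{\hat R^n(r\mid x_t,t)}\le\gamma_N.
$$

The third bounds the initialization error.

**Assumption 3 (convergence of the forward process).** $\mathrm{KL}\big(\mathcal N(0,I)\,\|\,q_T(\cdot\mid y=1)\big)\le\epsilon_T$.

The fourth turns accuracy of the classifier into accuracy of the guidance.

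**Assumption 4.** There is $L>0$ such that, for all $R,R'\in\mathcal R$ and all $x,t$,

$$
\|f_R(x,t)-f_{R'}(x,t)\|\le L\,|v_R(x,t)-v_{R'}(x,t)|.
$$

**Theorem 1.** *Under Assumptions 1–4, the iterates of Algorithm 1 satisfy*

$$
\frac1N\sum_{n=1}^N\mathbb E\Big[\mathrm{KL}\big(P^{f^n}_{0\to T}(\cdot\mid\mathcal N(0,I))\,\big\|\,p^\star\big)\Big]\le\epsilon_T+\frac14\,T\|g\|_\infty^2L^2\gamma_N,
$$

*where the expectation is over training. In particular, some $\hat n\in\{1,\dots,N\}$ satisfies*

$$
\mathbb E\Big[\mathrm{KL}\big(P^{f^{\hat n}}_{0\to T}(\cdot\mid\mathcal N(0,I))\,\big\|\,p^\star\big)\Big]\le\epsilon_T+\frac12\,T\|g\|_\infty^2L^2\gamma_N.
$$

The second bound is the main theorem of Oertell et al. The better constant in the first is not special to our method, since Girsanov's theorem gives it too.

The proof rests on one lemma, which compares the sampler with Bayes denoising.

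**Lemma 2.** *Let $\rho$ be $q$ or $\pi$, let $s\in[0,T)$, and let $\nu,\nu'$ be probability densities. Let $(x_t)$ solve (5) from $x_s\sim\nu$, and define the score error*

$$
\delta(x,t)=\nabla\ln q_{T-t}(x)+f(x,t)-\nabla\ln\rho_{T-t}(x).
$$

*Then*

$$
\mathrm{KL}\big(P^f_{s\to T}(\cdot\mid\nu)\,\big\|\,B^\rho_s(\cdot\mid\nu')\big)\le\mathrm{KL}(\nu\|\nu')+\frac12\int_s^Tg^2(T-t)\,\mathbb E\|\delta(x_t,t)\|^2\,dt .
$$

We apply it with $\rho=q$ to obtain (6), and with $\rho=\pi$ to obtain Theorem 1.

**Remark (Comparison to existing proofs).** The three routes use the following ingredients.

| Step | Oertell et al. | Girsanov route | This paper |
|---|---|---|---|
| Rollouts give the Bayes classifier | Time reversal, by a two-time PDE and uniqueness of its solution | Time reversal | Lemma 2 with zero error |
| Ideal guidance produces $p^\star$ | Time reversal, used implicitly | Time reversal or Doob's transform | Not needed |
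| Drift error bounds KL | Cited KL evolution formula, requiring $C^2$ densities for both guided processes | Girsanov's theorem, uniqueness in law, data processing | Lemma 2 |
| Regret bounds drift error | Pinsker | Pinsker | Pinsker |

The proof of Lemma 2 uses none of the results listed for the other routes in the first three rows. Because its test function is bounded, it also needs no integration by parts, decay at infinity, or Novikov condition.

## 6 Conclusion

The convergence guarantee for SLCD follows from Pinsker's inequality and one Itô computation along the learned sampler. That computation identifies the optimal classifier and also bounds the cost of approximating it. The analysis therefore needs no ideal guided process and no separate time-reversal argument.

---

# Appendix

Appendix A deduces (6) from Lemma 2, and Appendix B proves Theorem 1. Appendix C proves Lemma 2 using only Section 3.

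## A Derivation of the Classifier

Fix $t<T$ and a probability density $\nu$. Apply Lemma 2 with $\rho=q$, $f=0$, $s=t$ and $\nu'=\nu$. The right side is zero, so

$$
P^{\rm prior}_{t\to T}(\cdot\mid\nu)=B^q_t(\cdot\mid\nu).
$$

Integrate $e^{\eta r}$ against both sides. By (4), and then (3) with $\sigma=0$ and $F=e^{\eta r}/Z$,

$$
\int v^\star(x,t)\,\nu(x)\,dx
=\int\mathbb E_q\big[e^{\eta r(\bar x_0)}\mid\bar x_{T-t}=x\big]\,\nu(x)\,dx
=\int Z\,\frac{\pi_{T-t}(x)}{q_{T-t}(x)}\,\nu(x)\,dx .
$$

Since $\nu$ is arbitrary, $v^\star(\cdot,t)=Z\pi_{T-t}/q_{T-t}$ almost everywhere. Both sides are differentiable in $x$ (the left by Assumptions 1 and 4), so they agree everywhere. This proves (6). ∎

## B Proof of Main Theorem

Write $\hat p^n_t=P^{f^n}_{0\to t}(\cdot\mid\mathcal N(0,I))$, and let

$$
\kappa_n=\frac1T\int_0^T\mathbb E_{x\sim\hat p^n_t}\,\mathrm{KL}\big(R^{\rm prior}(\cdot\mid x,t)\,\big\|\,\hat R^n(\cdot\mid x,t)\big)\,dt .
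$$

Both are determined by the training history before $D^n$ is drawn.

Since $e^{\eta r}\in[0,1]$, Assumptions 1 and 4 and Pinsker's inequality give, at every $(x,t)$,

$$
\|f^n-f^\star\|^2\le L^2\,|v_{\hat R^n}-v^\star|^2\le L^2\,\mathrm{TV}(R^{\rm prior},\hat R^n)^2\le\tfrac12L^2\,\mathrm{KL}(R^{\rm prior}\|\hat R^n). \tag{7}
$$

Fix the history and apply Lemma 2 with $\rho=\pi$, $f=f^n$, $s=0$, $\nu=\mathcal N(0,I)$ and $\nu'=\pi_T$. Here $B^\pi_0(\cdot\mid\pi_T)=p^\star$, and $\delta=f^n-f^\star$ by (6). Assumption 3 and (7) yield

$$
\mathrm{KL}(\hat p^n_T\|p^\star)\le\epsilon_T+\tfrac14\,T\|g\|_\infty^2L^2\,\kappa_n. \tag{8}
$$

Given the same history, each triple in $D^n$ has $t$ uniform, $x_t\sim\hat p^n_t$ and $r\sim R^{\rm prior}(\cdot\mid x_t,t)$. Its log-likelihood ratio

$$
\ell=\ln\frac{R^{\rm prior}(r\mid x_t,t)}{\hat R^n(r\mid x_t,t)}
$$

therefore has conditional mean $\kappa_n$. The negative part of $\ell$ is integrable because $\mathbb E\,e^{-\ell}\le1$, so these means can be added. Taking expectations in Assumption 2 with $R=R^{\rm prior}$ gives

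$$
0\le\frac1N\sum_{n=1}^N\mathbb E\,\kappa_n\le\gamma_N.
$$

Averaging (8) over $n$ and over training proves the first bound. The second follows because some term is at most the average and $\gamma_N\ge0$. ∎

## C Proof of the Technical Lemma

Write $C$ for the last term in the inequality of Lemma 2. Fix a bounded continuous function $\phi$ and a number $\sigma\in(0,T-s)$. Let $\mu$ be given by (3) with $F=e^\phi$. For $s\le t\le T-\sigma$, put

$$
u(x,t)=\ln\mathbb E_\rho\big[e^{\phi(\bar x_\sigma)}\mid\bar x_{T-t}=x\big]=\ln\mu_{T-t}(x)-\ln\rho_{T-t}(x).
$$

Then $|u|\le\|\phi\|_\infty$ and $u(\cdot,T-\sigma)=\phi$. The function $u$ is continuous, and for $t<T-\sigma$ it is $C^2$ in $x$ and $C^1$ in $t$.

Subtract equation (2) for $\rho$ from equation (2) for $\mu$, using $\nabla\ln\mu=\nabla\ln\rho+\nabla u$. With $h$, $g$ and $\rho$ evaluated at time $T-t$, this gives

$$
\partial_tu+\langle-h+g^2\nabla\ln\rho,\ \nabla u\rangle+\tfrac12g^2\Delta u=-\tfrac12g^2\|\nabla u\|^2 .
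$$

The drift in (5) is $-h+g^2\nabla\ln\rho+g^2\delta$. Hence, by Itô's formula,

$$
du(x_t,t)=g^2\underbrace{\Big(\langle\delta,\nabla u\rangle-\tfrac12\|\nabla u\|^2\Big)}_{\le\ \frac12\|\delta\|^2}\,dt+g\,\langle\nabla u,dw_t\rangle .
$$

For large $k$, let $\theta_k$ be the earlier of $T-\sigma-1/k$ and the first time $t\ge s$ at which $\|x_t\|\ge k$. The stochastic integral has a bounded integrand before $\theta_k$, so it has mean zero. Thus $\mathbb E\,u(x_{\theta_k},\theta_k)\le\mathbb E_\nu\,u(\cdot,s)+C$. Letting $k\to\infty$, bounded convergence gives

$$
\mathbb E\,\phi(x_{T-\sigma})\le\mathbb E_\nu\,u(\cdot,s)+C .
$$

By (1), $\mathbb E_\nu\,u(\cdot,s)\le\mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^{u(\cdot,s)}$. Substituting the definition of $u$, we obtain

$$
\mathbb E\,\phi(x_{T-\sigma})-\ln\mathbb E_\rho\Big[e^{\phi(\bar x_\sigma)}\,\frac{\nu'}{\rho_{T-s}}(\bar x_{T-s})\Big]\le\mathrm{KL}(\nu\|\nu')+C .
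$$

Now let $\sigma\downarrow0$. Both processes have continuous paths, and the weight $(\nu'/\rho_{T-s})(\bar x_{T-s})$ has mean one. By dominated convergence and (4), the left side tends to

$$
\mathbb E\,\phi(x_T)-\ln\int e^\phi\,dB^\rho_s(\cdot\mid\nu').
$$

Taking the supremum over $\phi$ and applying (1) proves the lemma. ∎
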